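# Consistent Automatic Learning and the Learnability of Bounded Unions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automatic learner updates its memory and hypothesis by a function which a finite automaton recognises. It is shown that an automatic family has a consistent automatic learner iff it satisfies Angluin's tell-tale condition and the closures of finite samples again form an automatic family. Furthermore, if the unions of three members have a consistent automatic learner, then so do the unions of any fixed number of members, provided that they are learnable at all. The number three is optimal. For families containing their singletons and $k\ge 3$, learnability of the unions of $k$ members by arbitrary automatic learners is characterised and shown to be decidable. For $k=1$ it is undecidable.

## 1 Introduction

This paper asks which classes of languages can be identified in the limit from positive data [7] when both the class and the learner are given by finite automata. For recursive learners the answer is known: an automatic family is learnable iff it satisfies Angluin's tell-tale condition [1, 10]. For the automatic learners of Jain, Luo and Stephan [10], this condition is not sufficient, as the class of all sets $\{0,1\}^*-\{x\}$ shows. It becomes sufficient if every datum is repeated infinitely often [10] or if the learner has two additional work tapes [5]. For the unmodified model over general alphabets, we know of no earlier characterisation, even for consistent learners.

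The gap is particularly visible for unions. Wright [15, 17] showed that finite elasticity, which guarantees learnability, passes from a class to its bounded unions. Case, Jain, Le, Ong, Semukhin and Stephan [4] investigated unions of automatic classes of pattern languages. Their class $\mathcal P_n$ has a consistent automatic learner, and over three or more letters the unions of two of its members are automatically learnable. Their class $\mathcal O_0$, defined with character variables, is automatically learnable, but its unions of two members are not. Both classes have finite elasticity. They left open what happens for three or more members of $\mathcal P_n$.

We treat the questions behind these examples for all automatic families. Write $\mathcal L^k$ for the class of unions of at most $k$ members of $\mathcal L$. The *closure* of a sample is the intersection of all members containing it. The main results are the following.

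1. A consistent automatic learner exists iff the tell-tale condition holds and the closures of finite samples form an automatic family. Memory as long as the longest datum then suffices (Theorem 10).
2. If $\mathcal L^3$ has a consistent automatic learner, then so does every $\mathcal L^k$ which satisfies the tell-tale condition (Theorem 14). This fails with two in place of three (Example 21).
3. If $\mathcal L$ contains its singletons, as the pattern classes above do, and $k\ge3$, then every automatic learner for $\mathcal L^k$ can be replaced by a consistent one. Such a learner exists iff $\mathcal L^k$ satisfies the tell-tale condition and $\mathcal L$ has a property, called slimness, which does not depend on $k$. This is decidable (Theorem 19).
4. For $k=1$, automatic learnability is undecidable (Theorem 25).

Several ingredients are classical. The lower bounds combine the memory counting of [4, 10] with crossing sequences [9] and fooling sets [13]. The learners are versions of the closure algorithm [8]. They store decision diagrams of bounded width as strings, a coding also used in [14].

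The paper is organised as follows. Section 2 gives the model and two basic lemmas. Section 3 characterises consistent automatic learning. Sections 4 and 5 treat unions, first for consistent and then for arbitrary learners. Section 6 applies the results to pattern languages. Section 7 proves undecidability.

## 2 The Model

Fix a finite alphabet $\Sigma$ and a padding symbol $\diamond$, and let $\Sigma_\diamond=\Sigma\cup\{\diamond\}$. The convolution $\mathrm{conv}(x_1,\dots,x_r)$ pads the strings on the right to equal length and writes them on parallel tracks. A relation is *automatic* if the convolutions of its tuples form a regular set. A function is automatic if its graph is. An *automatic family* is a class $\mathcal L=\{L_\alpha:\alpha\in I\}$ of subsets of $\Sigma^*$, where $I\subseteq\Gamma^*$ is regular and the relation $x\in L_\alpha$ is automatic. Throughout, $\mathcal L$ is such a family. Then so is each $\mathcal L^k=\{L_1\cup\dots\cup L_k:L_1,\dots,L_k\in\mathcal L\}$.

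**Fact 1 (see [12]).** *Relations first-order definable from automatic relations are effectively automatic, and first-order sentences about them are decidable. The value of an automatic function is longer than its longest argument by at most a constant.*

**Definition 2 (see [4, 7, 10]).** A *text* for $L$ is an infinite sequence of words and pause symbols in which exactly the words of $L$ occur. An *automatic learner* has an initial memory and hypothesis, and an automatic function mapping the old memory and the current datum to a new memory and a hypothesis. Hypotheses are indices in some automatic family. The learner *learns* $\mathcal L$ if, on every text for every $L\in\mathcal L$, its hypotheses converge to an index for $L$. It is

- *consistent* if each hypothesis contains all words seen so far;
- *confident* if its hypotheses always converge;
- *iterative* if its memory is its current hypothesis;
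- *word length memory bounded* if its memory is longer than the longest word seen by at most a constant.

As in [4], these four properties are required on all texts, including those for languages outside $\mathcal L$. A learner which sometimes abstains can store and repeat its last hypothesis, so we assume that there is a hypothesis in every round.

**Definition 3.** Let $\mathrm{cl}(S)$ be the intersection of all members of $\mathcal L$ containing $S$, or $\Sigma^*$ if there is none.

(a) $\mathcal L$ satisfies the *tell-tale condition* [1] if each member $L$ has a finite subset $S$ such that no member $L'$ satisfies $S\subseteq L'\subsetneq L$.

(b) $\mathcal L$ has *characteristic samples* [2] if each member is the closure of a finite set.

(c) A sequence $x_1,x_2,\dots$ is *elastic* if, for each $l\ge2$, some member contains $x_1,\dots,x_{l-1}$ but not $x_l$. The family has *finite elasticity* [15, 17] if there is no infinite elastic sequence.

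Finite elasticity implies (b), which implies (a). It holds whenever $\mathcal L$ has *finite thickness*, that is, each word lies in only finitely many members.

**Fact 4 (Angluin [1], Wright [15, 17]).** *Every learnable class satisfies the tell-tale condition. If $\mathcal L$ has finite elasticity, then so has every $\mathcal L^k$.*

The tell-tale condition is decidable by Fact 1, since $S$ may be taken to consist of all words of $L$ up to some length.

**Definition 5.** A *grid* of size $N$ consists of distinct words $u_1,\dots,u_N$ of equal length and distinct words $v_1,\dots,v_N$. Its *entry* in row $i$ and column $j$ is $u_iv_j$. Its *diagonal* is the sequence $u_1v_1,\dots,u_Nv_N$, and its *cut* is the number $|u_1|$. A *subgrid* restricts rows and columns to the same set of numbers.

**Lemma 6.** *For every automatic learner there is a constant $c$ with the following properties.*

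*(a) The sequences of $t\ge1$ words of length at most $n$ lead to at most $c^{n+t}$ different memories.*

*(b) For every grid of size greater than $c^2$, there are a sequence $\sigma$ of diagonal entries and a sequence $\tau$ of entries which lead to the same memory, such that $\tau$ contains some $u_iv_j$ with $i<j$.*

*Proof.* By Fact 1 the memory has length $n+O(t)$, which gives (a). Take a deterministic automaton for the graph of the learner, allowing extra padding at the end. Let $c$ also bound its number of states.

Consider a grid of size $N>c^2$ with cut $p$ and entries of length at most $n$. For $f\in\{1,\dots,N\}^t$, run the learner on $u_{f(1)}v_{f(1)},\dots,u_{f(t)}v_{f(t)}$. Record the final memory and, for each round, the state of the automaton after $p$ symbols. There are at most $c^{n+2t}$ records. So for large $t$, two different $f,g$ have the same record. We may assume that $f(s)<g(s)$ for some $s$.

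Pad all strings of the two runs to a common length. In each round, join the first $p$ symbols of the convolution for $f$ to the remaining symbols of the convolution for $g$. The automaton accepts the result, because the states at the cut agree. The joined strings therefore describe a run on $u_{f(1)}v_{g(1)},\dots,u_{f(t)}v_{g(t)}$. The two original runs have the same initial memory and the same final memory, so the joined run has these as well. □

Indices can be joined in the same way. Let $R$ be the regular set of all $\mathrm{conv}(x,\alpha)(\diamond,\diamond)^r$ with $\alpha\in I$, $x\in L_\alpha$ and $r\ge0$. Let $\theta$ be the syntactic morphism of $R$, and write $\theta(x,\gamma)$ for $\theta(\mathrm{conv}(x,\gamma))$ when $|x|=|\gamma|$. We identify words and indices with their padded forms. If $\gamma\in\Gamma_\diamond^*$ is not a padded index, put $L_\gamma=\emptyset$. Then $\theta(x,\gamma)$ determines whether $x\in L_\gamma$.

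A *table* for a grid is a function $A:\{-,0,+\}^2\to\{0,1\}$ together with languages $L_{l,m}\in\mathcal L\cup\{\emptyset\}$ such that, for all $i,j,l,m$,
$$u_iv_j\in L_{l,m}\iff A(\mathrm{sgn}(i-l),\mathrm{sgn}(j-m))=1.$$
Tables pass to subgrids.

**Lemma 7.** *Let $N$ be given. Suppose a sufficiently large grid has a member $K_l$ of $\mathcal L$ assigned to each number $l$. Then some subgrid of size $N$ has a table with $L_{l,l}=K_l$.*

*Proof.* Pad the entries and indices to a common length. Split the index of $K_l$ at the cut as $a_lc_l$. By Ramsey's theorem, on a subgrid of size $N$ the values $\theta(u_i,a_l)$ and $\theta(v_i,c_l)$ depend only on $\mathrm{sgn}(i-l)$. Take $L_{l,m}=L_{a_lc_m}$. □

## 3 Consistent Automatic Learners

**Definition 8.** (a) $\mathcal L$ has *automatic closures* if the sets $\mathrm{cl}(S)$, for finite $S$, can be indexed as an automatic family.

(b) The *derivative* of a language $C$ by $u$ is $\{v:uv\in C\}$. The *width* of $C$ is the supremum, over $p$, of the number of its derivatives by words of length $p$.

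(c) A grid is *fooling* for $\mathcal L$ if, for all $l<m$, some member contains the whole diagonal and omits $u_lv_m$.

**Proposition 9.** *The following are equivalent.*

*(a) $\mathcal L$ has automatic closures.*

*(b) The fooling grids for $\mathcal L$ have bounded size.*

*(c) The closures of finite sets have bounded width.*

*Proof.* (a) ⇒ (b). Take an index for the closure of the diagonal of a fooling grid. Run a deterministic membership automaton on this index and on $u_i$, up to the cut. If $l<m$ gave the same state, then $u_lv_m$ would be in the closure, since $u_mv_m$ is. So the size is at most the number of states.

(b) ⇒ (c). Suppose that a closure $C$ has at least $2^r$ derivatives by words of one length, and take one word for each derivative. Choose $v_1$ which splits these words $u$ into two nonempty parts, according to whether $uv_1\in C$. Choose $u_1$ in a smallest part and continue with the other part. This gives a grid of size $r$ in which, for $i>j$, exactly one of $u_iv_j$ and $u_jv_j$ is in $C$. (This is the usual first step in finding unavoidable submatrices; compare [6].) Pass to a subgrid of at least half the size whose diagonal lies entirely inside or entirely outside $C$.

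If the diagonal is inside $C$, then $u_iv_j\notin C$ for $i>j$. Reversing the numbering gives a fooling grid.

Otherwise choose members $K_l\supseteq C$ omitting $u_lv_l$. Apply Lemma 7 to obtain a large subgrid with a table $A$. Then $A(0,0)=0$. Each $K_l$ contains all $u_iv_j$ with $i>j$, so $A$ has value $1$ at
$$(-,-),\quad(0,-),\quad(+,-),\quad(+,0),\quad(+,+).$$
For $l<m$, every pair $(\mathrm{sgn}(i-l),\mathrm{sgn}(i-m))$ is in this list. Hence $L_{l,m}$ contains the diagonal and omits $u_lv_m$, so the subgrid is fooling. In both cases its size tends to infinity with $r$.

(c) ⇒ (a). Let $w$ bound the widths, and let $W=\{1,\dots,w\}$. A *program* is a string $P=(\delta_0,F_0)\cdots(\delta_n,F_n)$ with $\delta_r:W\times\Sigma\to W$ and $F_r\subseteq W$. It reads a word $x$ of length at most $n$ from state $1$, using $\delta_0,\delta_1,\dots$ in turn, and accepts if it ends in $F_{|x|}$. Let $S_P$ be the finite set of accepted words. The empty program accepts nothing. The relation $x\in S_P$ is automatic, so by Fact 1 the sets $C_P=\mathrm{cl}(S_P)$ form an automatic family.

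Let $S$ be a finite set whose longest word has length $n$. Number the derivatives of $\mathrm{cl}(S)$ separately for each length. This gives a program $P$ of length $n+1$ with $S_P=\{x\in\mathrm{cl}(S):|x|\le n\}$. Since $S\subseteq S_P\subseteq\mathrm{cl}(S)$, we have $C_P=\mathrm{cl}(S)$. □

**Theorem 10.** *An automatic family has*

*(a) a consistent automatic learner iff it has automatic closures and satisfies the tell-tale condition;*

*(b) a consistent and iterative automatic learner iff it has automatic closures and characteristic samples;*

*(c) a consistent, iterative and confident automatic learner iff it has automatic closures and finite elasticity.*

*In each case the learner can be chosen word length memory bounded.*

*Proof.* Suppose that a consistent learner for $\mathcal L$ has the same memory after $\sigma$ and after $\tau$. Let $L\in\mathcal L$ contain the words of $\sigma$, and let $T$ be a text for $L$. The learner converges to $L$ on $\sigma T$, hence also on $\tau T$. By consistency, $L$ contains the words of $\tau$. Thus *the memory determines which members contain the data.*

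By Lemma 6(b), there are therefore no large fooling grids. So the closures are automatic. The tell-tale condition holds by Fact 4. If the learner is iterative, its memory converges on a text for $L$. Every member containing a sufficiently long initial part of that text then contains $L$, which gives a characteristic sample. On an infinite elastic sequence, the set of members containing the data changes infinitely often. This is impossible if the learner is iterative and confident.

Conversely, suppose that the closures are automatic. Let the memory be the length-lexicographically least program $P$ such that $C_P$ is the closure of the data. On a new word $x$, replace it by the least $P'$ with $C_{P'}=\mathrm{cl}(S_P\cup\{x\})$. This update is first-order definable, hence automatic. The proof of Proposition 9 bounds the length of the memory by that of the longest datum plus one.

For (a), conjecture the least $\alpha$ such that $L_\alpha$ is inclusion-minimal among the members containing $S_P$. If there is none, conjecture $\Sigma^*$. This learner is automatic and consistent. Once a tell-tale of the target $L$ has appeared, $L$ is minimal. Each of the finitely many indices below the least index of $L$ describes a language which either omits a word of $L$ or properly contains $L$. So these indices are eventually never chosen.

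For (b) and (c), conjecture $P$ as an index for $C_P$. This converges correctly once a characteristic sample has appeared. On any text, the words which change the closure form an elastic sequence. Hence finite elasticity makes the learner confident. □

## 4 Consistent Learning of Unions

**Definition 11.** (a) A finite sequence is *doubly elastic* if both it and its reversal are elastic. $\mathcal L$ is *slim* if the grids with doubly elastic diagonal have bounded size.

(b) A grid is *open above* if, for each entry $u_lv_m$, some language in $\mathcal L\cup\{\emptyset\}$ omits it and contains all $u_iv_j$ with $i<l$. Being open *below*, *left* and *right* is defined in the same way with $i>l$, $j<m$ and $j>m$, respectively. A grid is *two-sided* if it is open above or left, and also open below or right.

The diagonal of a two-sided grid is doubly elastic. The next lemma gives a converse.

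**Lemma 12.** *Let a grid numbered $0,\dots,N+1$ have a table $A$ with $A(0,0)=0$. If $A(-,-)=1$, then the subgrid on $1,\dots,N$ is open above or left. If $A(+,+)=1$, then it is open below or right. Consequently, every sufficiently large grid with doubly elastic diagonal has a two-sided subgrid of size $N$.*

*Proof.* Let $A(-,-)=1$ and consider the entry $u_lv_m$. If $A(-,0)=A(-,+)=1$, then $L_{l,m}$ witnesses openness above. If $A(-,0)=0$, then $L_{N+1,m}$ witnesses openness to the left. If $A(-,0)=1$ and $A(-,+)=0$, then $L_{N+1,m-1}$ does. The second assertion is symmetric. For the last one, discard the two ends of the diagonal and apply Lemma 7 twice, once to the witnesses for each direction. □

**Proposition 13.** *If $\mathcal L$ is slim or $\mathcal L^3$ has automatic closures, then every $\mathcal L^k$ has automatic closures.*

*Proof.* Suppose that $\mathcal L^k$ has arbitrarily large fooling grids. By Proposition 9, it suffices to show that $\mathcal L$ is not slim and that $\mathcal L^3$ has arbitrarily large fooling grids.

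Take a large fooling grid for $\mathcal L^k$. For $l<m$, choose $k$ members of $\mathcal L$ which together cover the diagonal and which all omit $u_lv_m$. Pad their indices and split them at the cut as $a^r_{l,m}c^r_{l,m}$, for $r=1,\dots,k$. By Ramsey's theorem, pass to a subgrid numbered $1,\dots,2N+2$ on which $\theta(u_i,a^r_{l,m})$ and $\theta(v_i,c^r_{l,m})$ depend only on $r$, $\mathrm{sgn}(i-l)$ and $\mathrm{sgn}(i-m)$.

Form a new grid by $u'_s=u_{2s}$ and $v'_s=v_{2s+1}$, for $1\le s\le N$. It has three properties.

(P1) *Its diagonal is doubly elastic for $\mathcal L$.* Let $(l,m)=(2s,2s+1)$. A chosen member containing $u_1v_1$ contains all $u_iv_j$ with $i,j<l$. One containing $u_{2N+2}v_{2N+2}$ contains all $u_iv_j$ with $i,j>m$. Both omit $u'_sv'_s$.

(P2) *For $s<t$, some member of $\mathcal L$ contains $u'_sv'_s$ and omits $u'_sv'_t$.* Choose $r$ such that the $r$-th member contains $u_lv_l$; this property does not depend on $l<m$. The index $a^r_{2s,2t+1}c^r_{2s+1,2t+1}$ is as required.

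(P3) *For $s<t$, some member of $\mathcal L$ contains $u'_tv'_t$ and omits $u'_sv'_t$.* Choose $r$ such that the $r$-th member contains $u_mv_m$, and use $a^r_{2s,2t}c^r_{2s,2t+1}$.

By (P1), $\mathcal L$ is not slim. By Lemma 12, pass to a large two-sided subgrid of the new grid. It retains (P2) and (P3). Let $s<t$.

If the subgrid is open left and below, the two witnesses for $u'_sv'_t$ cover the diagonal, so it is fooling for $\mathcal L^2$. If it is open above and right, the same holds after reversing the numbering. If it is open above and below, the two witnesses cover all rows except row $s$, and (P2) supplies the missing diagonal entry. If it is open left and right, they cover all columns except column $t$, and (P3) supplies the missing entry. In every case we obtain a large fooling grid for $\mathcal L^3$. □

**Theorem 14.** *Suppose that $\mathcal L$ is slim or that $\mathcal L^3$ has a consistent automatic learner. Then every $\mathcal L^k$ which satisfies the tell-tale condition has a consistent, word length memory bounded automatic learner. If $\mathcal L$ has finite elasticity, then every $\mathcal L^k$ has such a learner which is also iterative and confident.*

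*Proof.* Combine Theorem 10, Proposition 13 and Fact 4. □

## 5 Unions and Arbitrary Automatic Learners

To refute inconsistent learners we need two-sided grids with short entries. Ramsey's theorem gives no control over their length. We therefore prove a pumping lemma for whole sequences of strings, which also yields decidability.

**Definition 15.** Let $\Theta$ be a morphism from the strings with two tracks onto a finite monoid $Q$.

(a) Write $n\rightsquigarrow n'$ if there are $x,x',y,y'$ of equal length with
$$\Theta(x,y)=\Theta(x,y')=\Theta(x',y)=n,\qquad\Theta(x',y')=n'.$$
Call $\Theta$ *tame* if $ene=e$ whenever $e$ is idempotent and $e\rightsquigarrow n$.

(b) Let $P$ be a set of positions of a two-track string $w$. Write $w=w_0b_1w_1\cdots b_rw_r$, where the $b_i$ are the letters at these positions. A *$P$-variant* of $w$ is a product $n_0\Theta(b_1)n_1\cdots\Theta(b_r)n_r$ with $\Theta(w_i)\rightsquigarrow n_i$ for all $i$.

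(c) Suppose that both tracks have the same alphabet. A sequence $w_1,\dots,w_N$ of equally long strings over this alphabet has *type* $(m,d)$ if $\Theta(w_i,w_l)=m$ for $i<l$ and $\Theta(w_i,w_i)=d$ for all $i$. A type is *pumpable* if, for every $N$, it is the type of a sequence of $N$ strings of length $O(N)$.

The relation $\rightsquigarrow$ is reflexive and compatible with products. Hence enlarging $P$ creates no new variants. Pumpable types are closed under products, by termwise concatenation. The type of a constant sequence is pumpable.

Tameness is decidable, since the quadruples $(\Theta(x,y),\Theta(x,y'),\Theta(x',y),\Theta(x',y'))$ form the submonoid of $Q^4$ generated by the cases of length one.

The next proof is an induction on ideals of the kind used for factorisation forests [16].

**Lemma 16.** *If $\Theta$ is tame, then every $w$ has a set $P$ of fewer than $2^{|Q|+1}$ positions such that $\Theta(w)$ is its only $P$-variant.*

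*Proof.* Let $m=\Theta(w)$. Say that $a$ divides $b$ if $b\in QaQ$. Call a factor of $w$ *full* if $m$ divides its image. We first show:

(∗) If $w=yw'z$ with $y,z$ full and $\Theta(w')=n\rightsquigarrow n'$, then $\Theta(y)n'\Theta(z)=m$.

Put $\lambda=\Theta(y)$, and write $m=\lambda q$ and $\lambda=amb$. Then $\lambda=a^j\lambda(qb)^j$ for all $j$. Taking $j\ge1$ with $(qb)^j$ idempotent gives $\lambda=\lambda(qb)^j$. So $\lambda=ms$ for some $s$. Symmetrically, $\Theta(z)=tm$ for some $t$. Thus $m=msntm$, so $e=msnt$ is idempotent and $em=m$. As $e\rightsquigarrow msn't$, tameness gives $e(msn't)e=e$. Multiplying by $m$ on the right gives $msn'tm=m$, which is (∗).

We now show by induction on the number $r$ of divisors of $m$ that $2^{r+1}-2$ positions suffice. The image of a factor which is not full has fewer divisors. If the empty string is full, then $P=\emptyset$ works by (∗). Otherwise let $y$ be the shortest full prefix and $z$ the shortest full suffix.

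If they overlap, take the last position of $y$. The parts before and after it are not full, and we add their sets from the induction hypothesis.

If they do not overlap, take the last position of $y$ and the first position of $z$. Add the inductively given sets for the rest of $y$ and the rest of $z$. Every variant then has the form in (∗). □

**Lemma 17.** *Let $\Theta$ be tame, with the same alphabet on both tracks. One can compute $N_0$ such that the type of any sequence of $N_0$ strings is pumpable.*

*Proof.* By Lemma 16, it suffices to prove the following by induction on $K$.

*Suppose a sufficiently long sequence of equally long strings $w_i$ is given, with a set $P_{i,l}$ of at most $K$ positions for each $i<l$. Then there are $i<l$ and a $P_{i,l}$-variant $m'$ of $\mathrm{conv}(w_i,w_l)$ such that $(m',\Theta(w_i,w_i))$ is pumpable.*

The required length will come from finitely many applications of Ramsey's theorem, so it is computable. We repeatedly pass to subsequences and renumber. Assume first that $\Theta(w_i,w_l)$ is the same for all $i<l$, and that either all or none of the $P_{i,l}$ are empty.

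If all are empty, the pairs $(1,3),(1,2),(2,3)$ show that $\Theta(w_2,w_3)\rightsquigarrow\Theta(w_2,w_2)$. The constant sequence $w_2,w_2,\dots$ then gives the claim. This covers $K=0$.

Otherwise let $J_{i,l}=[\min P_{i,l},\max P_{i,l}]$. By Ramsey's theorem, we may assume that one of the following cases holds for all $a<b<c<d$.

*Case 1: $J_{a,b}$ meets $J_{c,d}$.* Split the sequence into two halves. In one half all intervals have a common point. For otherwise the first half has intervals $J$ strictly before $J'$, and the second has $J''$ strictly before $J'''$, which gives
$$\min J'''\le\max J<\min J'\le\max J''<\min J'''.$$
Keep that half, and write $w_i=w'_ib_iw''_i$ with $b_i$ the letter at the common point. Each $P_{i,l}$ has at most $K-1$ positions on either side of this point.

By Ramsey's theorem, assume that $b_i$, $\Theta(w'_i,w'_i)$ and $\Theta(w''_i,w''_i)$ do not depend on $i$. Assume also that the set of variants of the left part, and that of the right part, do not depend on the pair $i<l$. Apply the induction hypothesis to each side. Multiplying the two resulting types, with the type of the constant letter between them, proves the claim.

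*Case 2: $J_{a,b}$ lies strictly before $J_{c,d}$.* Put $c_s=\min J_{s,s+1}$. Keep only the even numbers $s$ for which this is defined, and renumber. The positions $c_s$ increase, and
$$P_{i,l}\subseteq[c_s,c_t)\quad\text{whenever }s<i<l<t.$$
Consider the values of $\Theta$ on the restrictions of $(w_i,w_l)$ to $[0,c_s)$, to $[c_s,c_t)$ and to $[c_t,\infty)$. By Ramsey's theorem, keep five numbers $1,\dots,5$ for which each such value depends only on the relative order, including equalities, of the numbers involved. Put
$$y=w_5[0,c_2),\quad f=w_5[c_2,c_4),\quad g=w_3[c_2,c_4),\quad h=w_1[c_2,c_4),\quad z=w_1[c_4,\infty).$$
Merging adjacent intervals gives
$$\Theta(y,y)\Theta(f,f)=\Theta(y,y),\qquad \Theta(h,h)\Theta(z,z)=\Theta(z,z),$$
$$\Theta(g,f)\Theta(h,f)=\Theta(g,f).$$
For the last identity, consider $(w_2,w_5)$ on $[c_1,c_3)$, $[c_3,c_4)$ and $[c_1,c_4)$. It follows that the strings $yf^{i-1}gh^{N-i}z$, for $1\le i\le N$, have the type $(m',d')$ given by
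$$m'=\Theta(y,y)\Theta(g,f)\Theta(h,g)\Theta(z,z),\qquad d'=\Theta(y,y)\Theta(g,g)\Theta(z,z).$$
So this type is pumpable. Splitting $w_2$ at $c_1$ and $c_3$ shows that $d'=\Theta(w_2,w_2)$.

Now split $(w_2,w_4)$ at $c_1,c_3,c_5$. The two middle parts contain $P_{2,4}$ and have values $\Theta(g,f)$ and $\Theta(h,g)$. On the first part, the pairs $(2,4),(2,3),(3,4)$ have a common value $n$, and the pair $(3,3)$ has value $\Theta(y,y)$. Hence $n\rightsquigarrow\Theta(y,y)$. Likewise, the value on the last part is related by $\rightsquigarrow$ to $\Theta(z,z)$. Thus $m'$ is a $P_{2,4}$-variant of $\mathrm{conv}(w_2,w_4)$.

*Case 3: $J_{a,b}$ lies strictly after $J_{c,d}$.* Apply the construction of Case 2 with the strings read from right to left. □

**Proposition 18.** *It is decidable whether $\mathcal L$ is slim. If it is not, then for every $N\ge2$ there is a two-sided grid of size $N$ whose entries have length $O(N)$ and belong to members of $\mathcal L$.*

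*Proof.* We shall construct distinct, equally long strings $u_i$ and distinct, equally long strings $v_j$ over $\Sigma_\diamond$, such that every $u_iv_j$ is the first track of a string in $R$. Some $v_j$ then contains a letter of $\Sigma$, so no $u_i$ contains $\diamond$. Hence deleting the padding gives a grid whose entries belong to members of $\mathcal L$.

*Case 1: $\theta$ is not tame.* Take $x,x',\gamma,\gamma'$ witnessing $e\rightsquigarrow n$, where $e$ is idempotent and $ene\ne e$. Then $x\ne x'$. As $\theta$ is syntactic, there are a left context $(y,\beta)$ and a right context $(z,\delta)$ in which exactly one of $e$ and $ene$ is accepted. Put
$$u_i=yx^ix'x^{N+1-i},\qquad v_j=x^jx'x^{N+1-j}z.$$
Consider the strings $\beta\gamma\gamma_1\cdots\gamma_N\gamma^{N+3}\delta$ with each $\gamma_i\in\{\gamma,\gamma'\}$. Paired with $u_iv_j$, the part between the contexts has value $ene$ if $\gamma_i=\gamma'$, and value $e$ otherwise. So every set of rows is cut out by a language in $\mathcal L\cup\{\emptyset\}$. The grid is open above and below, and $\mathcal L$ is not slim.

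*Case 2: $\theta$ is tame.* For equally long strings $w=(x,\alpha,\beta)$ and $w'=(x',\alpha',\beta')$ over $\Sigma_\diamond\times\Gamma_\diamond\times\Gamma_\diamond$, let
$$\Theta(w,w')=\big(\theta(x,\alpha'),\ \theta(x',\alpha),\ \theta(x,\beta'),\ \theta(x',\beta),\ [x=x']\big).$$
The last component lies in the multiplicative monoid $\{0,1\}$. This morphism onto its image is tame. In the first four components this follows from tameness of $\theta$. In the last it holds because three equalities imply the fourth. Let $N_0\ge2$ be given by Lemma 17.

Take a grid of size $N_1$ with doubly elastic diagonal, and discard its first and last numbers. Choose $L_{\alpha_l}$ containing the earlier diagonal entries and $L_{\beta_l}$ containing the later ones, both omitting $u_lv_l$. Pad the strings $\mathrm{conv}(u_lv_l,\alpha_l,\beta_l)$ to a common length and split them at the cut. For a computable choice of $N_1$, Ramsey's theorem gives $N_0$ of them whose left parts have a type and whose right parts have a type.

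Pump both types to sequences of $N+3$ strings of length $O(N)$. Call their first tracks $u_i$ and $v_j$. Within each sequence these are distinct, by the last component of $\Theta$. The other components preserve all values of $\theta$ between a word half and an index half, according to the order of their numbers.

In particular, the last $\alpha$-index accepts every $u_iv_j$ with smaller numbers. Discarding the last number therefore gives a grid. Joining the $\alpha$-halves gives it a table with $A(-,-)=1$ and $A(0,0)=0$. Joining the $\beta$-halves gives a table with $B(+,+)=1$ and $B(0,0)=0$. Lemma 12 yields the required grid of size $N$.

Thus, in Case 2, $\mathcal L$ is slim iff no grid of size $N_1$ has a doubly elastic diagonal. This is a first-order statement about the diagonal entries and a string marking the cut. It is decidable by Fact 1. □

Say that $\mathcal L$ *contains its singletons* if $\{z\}\in\mathcal L$ whenever $z$ belongs to a member of $\mathcal L$.

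**Theorem 19.** *Suppose that $\mathcal L$ contains its singletons and $k\ge3$. The following are equivalent.*

*(a) $\mathcal L^k$ has an automatic learner.*

*(b) $\mathcal L^k$ has a consistent, word length memory bounded automatic learner.*

*(c) $\mathcal L$ is slim and $\mathcal L^k$ satisfies the tell-tale condition.*

*Whether they hold is decidable from $k$ and automata for $\mathcal L$.*

*Proof.* Theorem 14 gives (c) ⇒ (b), and (b) ⇒ (a) is trivial. Condition (c) is decidable by Proposition 18 and the remark after Fact 4.

Assume (a). The tell-tale condition holds by Fact 4. Suppose that $\mathcal L$ is not slim, and take a grid from Proposition 18 with $N$ large.

*Case 1: The grid is open left and below.* Take $\sigma,\tau$ from Lemma 6(b). Among the entries of $\tau$, choose $z=u_lv_m$ with $m-l$ maximal. Then $l<m$. Some $U\in\mathcal L^2$ omits $z$ and contains all $u_iv_j$ with $j<m$ or $i>l$. This includes the diagonal and, by maximality, every entry of $\tau$ other than $z$. Let $T$ be a text for $U$. Then $\sigma T$ and $\tau T$ are texts for the different languages $U$ and $U\cup\{z\}$ of $\mathcal L^3$. The learner has the same limiting behaviour on both, a contradiction.

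*Case 2: The grid is open above and below.* For $f\in\{1,\dots,N\}^N$, let $\sigma_f$ be the sequence $u_1v_{f(1)},\dots,u_Nv_{f(N)}$. By Lemma 6(a), these $N^N$ sequences lead to only $2^{O(N)}$ memories. So some $\sigma_f,\sigma_g$ lead to the same memory, although $f(l)\ne g(l)$ for some $l$. Let $z=u_lv_{f(l)}$ and $z'=u_lv_{g(l)}$. Some $U\in\mathcal L^2$ omits $z$ and contains all rows other than row $l$. Appending a text for $U$ to $\sigma_f$ and $\sigma_g$ gives texts for the different languages $U\cup\{z\}$ and $U\cup\{z'\}$. This is again a contradiction.

If the grid is open above and right, reverse the numbering and use Case 1. If it is open left and right, exchange rows and columns in Case 2. □

Together with Theorem 14, this gives the counterpart of Wright's theorem for automatic learners.

**Corollary 20.** *Let $\mathcal L$ have finite elasticity and contain its singletons. If $\mathcal L$ is slim, every $\mathcal L^k$ has a consistent, confident, iterative and word length memory bounded automatic learner. Otherwise no $\mathcal L^k$ with $k\ge3$ has any automatic learner.*

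**Example 21.** The number three is optimal in Theorems 14 and 19. Let $\Sigma=\{0,1\}$, and let $h(x)$ count the leading zeros of $x$. Let $\mathcal L$ consist of all singletons and, for $a\le n$, the sets
$$A_{n,a}=\{x\in\Sigma^n:h(x)\le a\},\qquad B_{n,a}=\{x\in\Sigma^n:h(x)\ge a\}.$$
This family is automatic and has finite thickness. The grids $u_i=v_i=0^i10^{N-i}$ have doubly elastic diagonals. So $\mathcal L^3$ has no automatic learner.

Divide $\mathcal L^2$ into four groups: unions formed from the sets $A_{n,a}$ and $B_{n,a}$, sets $A_{n,a}\cup\{z\}$, sets $B_{n,a}\cup\{z\}$, and sets of at most two words. Consider an intersection of one or more languages from a single group. In the first group, it has words of at most two lengths, and membership depends only on $|x|$ and $h(x)$. So its width is at most five. In the other groups, it has at most two words, or is some $A_{n,a}$ or $B_{n,a}$ with at most one word added.

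The width of a union or intersection of two languages is at most the product of their widths. Hence the closures for $\mathcal L^2$ have bounded width. By Proposition 9, Fact 4 and Theorem 10, $\mathcal L^2$ has a consistent, confident and iterative automatic learner.

## 6 Pattern Languages and Character Variables

The class $\mathcal P_n$ of [4, 11] consists of the languages of patterns in which no variable repeats and all variables lie among the last $n$ symbols. Whether or not variables may be erased, it has the form $\{uK:u\in\Sigma^*,K\in\mathcal K\}$ for a finite set $\mathcal K$ of regular languages. So the next theorem covers the unions asked about in [4], over every alphabet.

**Theorem 22.** *Let $\mathcal K$ be a finite set of regular languages and $\mathcal L=\{uK:u\in\Sigma^*,K\in\mathcal K\}$. Every $\mathcal L^k$ has a consistent, confident, iterative and word length memory bounded automatic learner.*

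*Proof.* The family is automatic and has finite thickness. By Theorem 14, it suffices to bound the length of a doubly elastic sequence $x_1,\dots,x_N$. Let a morphism $g$ into a finite monoid $Q$ recognise all members of $\mathcal K$. Write $x_i=st_i$, where $s$ is the longest common prefix of all terms. Then $s$ is already the longest common prefix of some $x_j,x_{j+1}$. Reversing the sequence if necessary, assume $j\le N/2$.

For $l\ge j+2$, take $uK$ containing $x_1,\dots,x_{l-1}$ but not $x_l$. Then $u$ is a prefix of $s$, so $g(t_l)\ne g(t_i)$ for all $i<l$. Hence $g(t_{j+1}),\dots,g(t_N)$ are distinct, and $N\le2|Q|$. □

The automatic family $\mathcal O_n$ of [4] is generated by patterns whose variables stand for single letters, with at most $n$ distinct variables between any two occurrences of the same variable. It was shown there to be automatically learnable. Theorem 10 gives a stronger statement with a short proof.

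**Theorem 23.** *$\mathcal O_n$ has a consistent, confident, iterative and word length memory bounded automatic learner.*

*Proof.* The family has finite thickness, so it suffices to bound its fooling grids. Take one of size at least two, and consider the patterns whose languages contain its diagonal. One of them has a variable on both sides of the cut, since otherwise they would all generate $u_1v_2$. Let $q$ be the leftmost position of such a variable in any of these patterns.

Between $q$ and the cut, that pattern has at most $n+1$ distinct variables. So the $u_i$ take at most $|\Sigma|^{n+1}$ values on this interval. If $u_l$ and $u_m$ agree there, then every pattern under consideration generates $u_lv_m$. Thus the grid has size at most $|\Sigma|^{n+1}$. □

## 7 Undecidability for Single Languages

Barceló, Figueira and Morvan [3] showed that automatic graphs with a regular 2-colouring cannot be recursively separated from those of infinite chromatic number. Our reduction needs large cliques in place of infinite chromatic number, so we give a separate construction.

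**Lemma 24.** *From a Turing machine one can compute a directed automatic graph, whose edges join words of equal length, with the following properties. If the machine halts on the blank tape, the walks have bounded length. Otherwise, for every $N$, there are distinct vertices $x_1,\dots,x_N$ with $x_i\to x_j$ for all $i<j$.*

*Proof.* Use the standard coding of computations by tiles, with successive configurations as columns. It gives finitely many tiles, horizontal and vertical compatibility relations, and conditions for the four borders. A correctly tiled rectangle with $k$ columns exists iff the machine makes at least $k-1$ steps.

A *block* is a nonempty list of nonempty rows of tiles which satisfies the horizontal and border conditions. Its rows may differ in length. A vertex is a list of blocks, written row by row, with two kinds of annotation. Some disjoint nonempty intervals of blocks are designated as *regions*, and exactly one tile is *marked* in each row inside a region. We require:

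1. Marked tiles in consecutive rows of a block are vertically compatible.
2. In some region, every mark is on the first tile of its row.
3. Every region has a block in which every mark is on the last tile of its row.

Put $x\to y$ if the lists of blocks are equal and every region of $x$ contains a region of $y$ in which each mark of $y$ is immediately to the right of the mark of $x$. Finite automata can check all these conditions.

A walk $x_1\to\dots\to x_k$ gives nested regions, starting with one from condition 2, in which $x_i$ marks the $i$-th tile of each row. By condition 3, the innermost region has a block whose rows all have length $k$. By condition 1, all its columns are correct. So a halting machine bounds $k$.

Suppose that the machine does not halt. List the nonempty increasing sequences $\nu$ over $\{1,\dots,N\}$ lexicographically, with each sequence before its extensions. For each $\nu$, write a correct rectangle with $|\nu|$ columns. The vertex $x_i$ has one region for each $\nu$ ending in $i$. This region consists of the blocks of $\nu$ and its extensions, and column $|\nu|$ is marked in it.

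Condition 1 is clear. The sequence $(i)$ gives condition 2, and the block of $\nu$ gives condition 3. For $i<j$, the region of $\nu$ contains that of $\nu j$, so $x_i\to x_j$. The vertices are distinct, as they mark different columns in the block of $(1,\dots,N)$. □

**Theorem 25.** *It is undecidable whether an automatic family has an automatic learner. This holds even for families of finite languages which have finite thickness and contain their singletons.*

*Proof.* Take the graph of Lemma 24. Let $E[a]$ consist of the vertex $a$ and its neighbours in either direction. Let $\bullet$ and $\circ$ be new letters. The family consists of all singletons and, for all vertices $a,c$, the sets
$$K_{a,c}=\{x\bullet y:x\in E[a],\ y\in E[c]\}\cup\{a\circ c\},\qquad K'_{a,c}=K_{a,c}-\{a\bullet c\}.$$
As edges preserve length, the family is automatic and has the stated properties.

Suppose that the machine halts. Colour each vertex by the length of a longest walk starting there. There are finitely many colours, each colour class is regular by Fact 1, and neighbours have different colours.

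The learner stores the first word and whether a different word has appeared. It also stores the first word of the form $a\circ c$ and, for each pair of colours, the first word $x\bullet y$ with these colours. While only one word has appeared, it conjectures that singleton. Otherwise, once it knows $a\circ c$, it conjectures $K_{a,c}$ if $a\bullet c$ is stored, and $K'_{a,c}$ if not. In the remaining cases it outputs a fixed index. This learner is automatic. It is correct because no other word $x\bullet y$ of $K_{a,c}$ has the colours of $a\bullet c$.

Suppose that the machine does not halt, and let an automatic learner be given. Apply Lemma 6(b) to the grid $u_i=x_i\bullet$, $v_j=x_j$, for large $N$. Let $x_l\bullet x_m$, with $l<m$, occur in $\tau$. Let $T$ be a text for $K'_{x_l,x_m}$. Then $\sigma T$ is a text for $K'_{x_l,x_m}$ and $\tau T$ is a text for $K_{x_l,x_m}$. The learner fails on one of them. □

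## 8 Conclusion

Consistent automatic learning requires exactly one property beyond Angluin's condition: the closures of finite samples must form an automatic family. For bounded unions, this property is settled by the unions of three members. If the family contains its singletons, then from three members onwards neither inconsistency nor longer memory adds learning power, and learnability is decidable. For single members, automatic learnability is undecidable.

Two questions remain open. By Proposition 9 and Theorem 10, the automatic families with a consistent automatic learner are recursively enumerable, but we do not know whether they form a decidable set. We also do not know whether automatic learnability of $\mathcal L^2$ is decidable for families containing their singletons.
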